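# A base-rate dichotomy for partial density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector needs the density only where it is low. Menon and Williamson [2018] designed proper losses that ignore the density above a threshold $\alpha$, but these losses are non-convex. This paper determines when a model that is correct only on the tail can be learned efficiently. For log-concave backgrounds, the answer changes abruptly at the *base rate* $\alpha=1$, where the data are exactly as dense as the background. For $\alpha>1$, gradient descent on a smoothed non-convex loss learns Gaussian-kernel scorers in polynomial time, whatever the density does above $\alpha$. No pointwise convex loss is even consistent here. For $\alpha<1$, no polynomial-time algorithm succeeds unless worst-case lattice problems have efficient quantum algorithms. For polynomial scorers, we then classify losses that attend to any finite union of intervals of density levels: learning is tractable exactly when one of the intervals has positive length and contains the base rate.

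## 1 Tractable partial density estimation

Suppose we observe samples from a distribution $P$, and wish to flag instances whose density $p$, relative to a background distribution $\mu$, is below $\alpha$. One can estimate just this sublevel set [Steinwart et al., 2005], or the whole of $p$. Menon and Williamson [2018] identified an intermediate target, which suffices to attach a confidence to each alarm. In *partial density estimation*, a scorer must equal $p$ where $p<\alpha$, and may take any value of at least $\alpha$ elsewhere.

The attraction is that a simple model may fit the tail even when the bulk is very complicated. It was not known whether this benefit can be had efficiently. The losses that ignore the bulk are non-convex, and the convex variant of Menon and Williamson requires the scorer to be constant there. The same question arises for classification losses tailored to a range of costs [Hand and Vinciotti, 2003, Buja et al., 2005]. We therefore ask: *if our class contains a Bayes-optimal scorer for a loss that ignores some density levels, can we approach the Bayes risk in polynomial time?*

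The answer depends on the level $1=\int p\,\mathrm d\mu$, which we call the base rate. We make three contributions:

(**C1**) for $\alpha>1$, we solve partial density estimation with Gaussian-kernel scorers in polynomial time, using a number of samples independent of the dimension. This yields calibrated anomaly scores with quantile control (§4).

(**C2**) for polynomial scorers, we show that an arbitrarily narrow interval of levels containing the base rate suffices, even if the link function is unknown (§5).

(**C3**) we show that without such an interval, the problem is as hard as worst-case lattice problems, whatever form the learner's output takes (§6).

| Levels at which the model is correct | Bulk unrestricted? | Polynomial samples? | Polynomial time? |
|---|---|---|---|
| All [Kanamori et al., 2009] | × | ✓ | ✓ |
| $[0,\alpha]$ with $\alpha\ge1$ | ✓ | ✓ | ✓ |
| $[0,\alpha]$ with $\alpha<1$ | ✓ | ✓ | × |
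| An interval of positive length containing $1$ | ✓ | ✓ | ✓ |
| An interval avoiding $1$ | ✓ | ✓ | × |
| Any single positive level | ✓ | ✓ | × |

Table 1: Learning polynomial scorers of fixed degree at least three, for densities bounded in $L_2(\mu)$. Below the first row, the last column is the subject of this paper. Its negative entries assume the hardness of lattice problems.

Lowering $\alpha$ asks less of the scorer, and Menon and Williamson informally describe this as making the problem easier. Computationally, the order is reversed.

## 2 Background on partial density estimation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mu$ be a probability measure on $\mathcal X$ with a log-concave density, e.g., the uniform distribution on a convex body. Let $p\doteq\mathrm dP/\mathrm d\mu$. The learner draws samples from $P$ and $\mu$, and must succeed with probability $0.9$. Our positive results hold with any constant below one. As usual, we ignore the rounding of reals to polynomially many bits.

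**Proper losses and windows**. The risk of $h\colon\mathcal X\to\mathbb R$ under a loss $\ell$ is
$$\int \ell(+1,h)\,\mathrm dP+\int\ell(-1,h)\,\mathrm d\mu. \tag{1}$$
For a level $t\ge0$, let $M_t(S)\doteq P(S)-t\mu(S)$. The regret of a density estimate $h$ at this level is
$$\mathrm{reg}_t(h)\doteq\max_S M_t(S)-M_t(\{h>t\})=\int_{\{h>t\}\triangle\{p>t\}}|p-t|\,\mathrm d\mu .$$
We also call this the regret of the set $\{h>t\}$. The excess risk of a proper loss is a mixture $\int\mathrm{reg}_t(h)\,w(\mathrm dt)$ [Reid and Williamson, 2010]. We call the support $W$ of the weight $w$ its *window*. We assume $W\subset[0,\infty)$ is a finite union of compact intervals, possibly single points, and contains a positive level. Sublevel set estimation has $W=\{\alpha\}$, and partial density estimation has $W=[0,\alpha]$.

**Scorers**. Scorers lie in the reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ of a polynomial kernel, or of a Gaussian kernel with intercept:
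$$k_m(x,x')\doteq\Big(\frac{1+\langle x,x'\rangle}{2}\Big)^m,\qquad k_\sigma(x,x')\doteq\frac12+\frac12e^{-|x-x'|^2/2\sigma^2}.$$
Here $m$ and $\sigma$ are fixed. A *link* is a smooth $\psi\colon\mathbb R\to\mathbb R$ with $\psi'>0$ and $\psi(0)=1$, such as $1+v$ or $e^v$. An instance is *$(W,B)$-realisable* with link $\psi$ if some $f^*$ with $\|f^*\|\le B$ has $\mathrm{reg}_t(\psi\circ f^*)=0$ for all $t\in W$. Considering rational $t$ shows that, for every closed interval $I\subset W$,
$$\mathrm{clip}_I\,p=\mathrm{clip}_I\,\psi(f^*)\quad\mu\text{-almost everywhere},\tag{2}$$
where $\mathrm{clip}_I$ is projection onto $I$. Within a gap of $W$, the density may vary arbitrarily.

Throughout, $B\ge1$, $\epsilon\le1/2$, and $\|\cdot\|_j$ is the $L_j(\mu)$ norm. Positive constants $c,C$ may depend on the kernel, link and window, but not on $d,B,\epsilon,P$ or $\mu$.

**Learning with partially correct models**. Generalised linear and single-index models are efficiently learnable when they are correct everywhere [Kakade et al., 2011]. Chen et al. [2020] let an adversary reduce the label noise, but compete only with the error of the unperturbed model. Polynomial regression needs no noise model, but its running time is not polynomial in $1/\epsilon$ [Kalai et al., 2008].

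Non-convex losses learn homogeneous halfspaces under Massart noise [Diakonikolas et al., 2020]. Biased halfspaces are harder [Diakonikolas et al., 2022a]; see Mazumdar et al. [2026] for recent algorithms. This is the closest precedent we know for the role of the base rate. Those results concern a single level set of a linear scorer.

## 3 Losses for partially correct models

We first show that convexity must be given up, and then identify the property that replaces it. All proofs are in Appendix A.

### 3.1 Convex losses cannot ignore the bulk

**Proposition 1:** *Pick any $\alpha>0$ and convex $\ell(\pm1,\cdot)\colon\mathbb R\to\mathbb R$. There is an instance with $d=1$ in which exactly one affine $h^*$ satisfies $h^*\wedge\alpha=p\wedge\alpha$, and $h^*$ is not the unique affine minimiser of (1).*

### 3.2 Windowed losses

Given a closed interval of scores $J$ and a small $r>0$, let
$$\omega(v)\doteq1\wedge\frac{\mathrm{dist}(v,\mathbb R\setminus J)}{r},\qquad J_r\doteq\{v:\omega(v)=1\}.$$
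We use the proper composite loss $\ell(+1,v)=-\int_0^v\omega$ and $\ell(-1,v)=\int_0^v\omega\psi$. Its risk and gradient in $\mathcal H$ are
$$R(f)=\int\!\!\int_0^{f(x)}\omega(v)\big(\psi(v)-p(x)\big)\,\mathrm dv\,\mathrm d\mu(x),\qquad \nabla R(f)=\int\omega(f)\big(\psi(f)-p\big)\,k(x,\cdot)\,\mathrm d\mu(x). \tag{3}$$
The gradient is an expectation under $\mu$ minus one under $P$, so it can be estimated from samples.

---

**Example 2:** Take $\psi(v)=1+v$ and $J=(-\infty,\alpha-1]$, and write $h=1+f$. As $r\to0$, the partial losses become $-(h\wedge\alpha)$ and $\frac12(h\wedge\alpha)^2$, up to constants. This is the capped least-squares loss of Menon and Williamson [2018, Example 5].

---

At an approximately stationary point, the following quantity is small:
$$\Gamma(f)\doteq\langle\nabla R(f),f-f^*\rangle=\int\omega(f)\,(\psi(f)-p)\,(f-f^*)\,\mathrm d\mu .\tag{4}$$

**Lemma 3:** *Suppose (2) holds for $I=\psi(J)$. Then the integrand in (4) is non-negative almost everywhere, and for $0<\delta\le r$,*
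$$\mu\big(f\in J_r,\ |f-f^*|\ge\delta\big)\le\frac{\Gamma(f)}{\delta^2\inf_J\psi'} .$$

Thus a stationary scorer is accurate wherever it predicts inside the window. It can fail only by rarely predicting there. Moreover, accuracy on a set of substantial measure spreads to nearly the whole space.

**Lemma 4:** *For either kernel and any $\tau\in(0,1)$, there are $K\ge1$ and $\epsilon_0>0$, independent of $d$ and $\mu$, such that for all $\epsilon\le\epsilon_0$ and $\|u\|\le1$,*
$$\mu(|u|<\epsilon^K)\ge\tau\implies\mu(|u|\ge\epsilon)\le\epsilon .$$

This adapts the method of Nazarov et al. [2003a,b]. Extrapolation of this kind is also central to truncated statistics [Daskalakis et al., 2018].

## 4 A phase transition for tail estimation

Suppose now that the model is correct on the tail:
$$p\wedge\alpha=(1+f^*)\wedge\alpha\quad\mu\text{-almost everywhere},\qquad\|f^*\|\le B. \tag{5}$$
The bulk need be neither smooth nor bounded. Our negative results rest on the continuous learning with errors (CLWE) assumption, stated in §6.

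**Theorem 5:** *Fix $\alpha>0$, and the kernel $k_\sigma$ or $k_m$ with $m\ge2$. Consider instances satisfying (5).*

*(a) If $\alpha>1$, projected stochastic gradient descent on the loss of Example 2, started at $f=0$, finds $h=1+f$ with*
$$\|f-f^*\|_1\le\epsilon\qquad\text{and}\qquad\int|h\wedge\alpha-p\wedge\alpha|\,\mathrm dP\le\epsilon .$$
*It uses $(B/\epsilon)^C$ samples and time $d\,(B/\epsilon)^C$. The constant $C$ is uniform over $\alpha$ in compact subsets of $(1,\infty)$.*

*(b) If $\alpha<1$, then under the CLWE assumption no algorithm running in time $\mathrm{poly}(d,B,1/\epsilon)$ finds an efficiently evaluable $h$ with $\|h\wedge\alpha-p\wedge\alpha\|_1\le\epsilon$.*

When $\alpha>1$, the initial estimate $h\equiv1$ declares everything anomalous, and has lower risk than a scorer that declares nothing anomalous. Descent therefore keeps a constant fraction of the background in the window, and Lemmas 3 and 4 apply. The idea of starting below a flat region of the risk is due to Vardi et al. [2021], who used it for a noiseless ReLU neuron. When $\alpha<1$, the same initial estimate lies on the flat region, and by (b) no efficient method can make up for this.

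Part (a) also solves calibrated anomaly detection, where we are given a quantile $q$ rather than a threshold. Let $F(t)\doteq P(p\le t)$.

**Corollary 6:** *Fix $1<\alpha_0\le\alpha_1$ and $\kappa\in(0,1]$. Suppose (5) holds at an unknown $\alpha_q\in[\alpha_0,\alpha_1]$ with $P(p<\alpha_q)=q$. Suppose also that $\mu(|f^*-v|\le\delta)\le B\delta^\kappa$ for all $v\in\mathbb R$ and $\delta>0$. Given $q$, one can find in time $d\,(B/\epsilon)^C$ a score $\hat\eta$ with*
$$\int\big|\hat\eta-F(p)\wedge q\big|\,\mathrm d(P+\mu)\le\epsilon .$$
*The alarm set $\{\hat\eta<q-\sqrt\epsilon\}$ has $P$-probability within $3\sqrt\epsilon$ of $q$.*

## 5 A dichotomy for general windows

For polynomial scorers we can treat every window, including the critical case $W=[0,1]$.

**Theorem 7:** *Fix a window $W$ and the kernel $k_m$ with $m\ge3$. On $(W,B)$-realisable instances with $\|p\|_2\le B$, consider the problem of finding an efficiently evaluable $h$ with $\sup_{t\in W}\mathrm{reg}_t(h)\le\epsilon$.*

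*(a) If $1\in I\subset W$ for an interval $I$ of positive length, the problem is solvable with $(B/\epsilon)^{C}$ samples in time $d\,(B/\epsilon)^{C}$. The algorithm is not told the link, and succeeds once $\epsilon$ is below a constant depending on $(m,W,\psi)$.*

*(b) Otherwise, under the CLWE assumption, it is not solvable in time $\mathrm{poly}(d,B,1/\epsilon)$. This holds even when $B=O(1)$, $\mu$ is a known truncated Gaussian, and the link is known to be $1+v$, or known to be $e^v$.*

Part (a) holds for all $m\ge1$. Part (b) holds for $m=2$ if $1\notin W$.

A two-sided window raises a new difficulty, since a scorer could achieve low risk by jumping across it. Isoperimetry rules this out. Under a log-concave measure, a Lipschitz scorer with substantial mass on both sides of the window also has substantial mass inside it.

---

**Example 8:** Consider binary classification with marginal $\mu$, class-probability $\eta$, and a fixed positive rate $\pi$. If $P$ is the law of the positive instances, then $p=\eta/\pi$. A loss tailored to costs in $[c_1,c_2]$, with $c_1<c_2$, falls under Theorem 7(a) exactly when $c_1\le\pi\le c_2$. For balanced classes, it suffices that a polynomial logistic model agrees with $\eta$ after both are clipped to $[0.49,0.51]$. The Bayes error can then be approached in polynomial time.

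---

## 6 Hardness via random dilation

A CLWE sample is a pair $(y,z)$ with $y\sim\mathcal N(0,I_d/2\pi)$ and
$$z=2\sqrt d\,\langle\nu,y\rangle+\mathcal N(0,\beta^2/2\pi)\mod 1 ,$$
where $\nu$ is a uniformly random unit vector shared by all samples. Under the null, $z$ is uniform and independent of $y$. The *CLWE assumption* is that, for every inverse-polynomial $\beta$, no polynomial-time algorithm distinguishes the two cases with constant advantage. Bruna et al. [2021] proved that a distinguisher would give polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Proposition 9:** *Let $\psi$ be $1+v$ or $e^v$. Consider either of two cases.*

*(i) $1\notin W$, and the kernel is $k_\sigma$ or $k_m$ with $m\ge2$. Let $t_0\in(0,\infty)$ be an endpoint of the component of $\mathbb R\setminus W$ containing $1$, and let $V\doteq[t_0-d^{-8},t_0+d^{-8}]$.*

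*(ii) $1$ is isolated in $W$, and the kernel is $k_m$ with $m\ge3$. Let $V\doteq\{1\}$.*

*There is a family of $(W,O(1))$-realisable instances, with $p=O(1)$ and a known truncated Gaussian background, on which no polynomial-time learner achieves $\mathrm{reg}_t(h)\le d^{-10}$ for even one $t\in V$, under the CLWE assumption.*

Hardness therefore also holds for the excess risk of any single loss whose weight $w(V)$ is at least inverse-polynomial in $d$.

Rejection sampling on $z$ produces a density with periodic dips along the hidden direction. Periodic instances give hardness of *agnostic* learning under Gaussian marginals [Diakonikolas et al., 2023], but no low-degree model describes them. We randomise the period while keeping the background fixed. This blurs every dip into the range of levels that the loss ignores, except for the central dip, which a quadratic describes exactly. Mixtures of periods also underlie lower bounds for Massart halfspaces [Nasser and Tiegel, 2022, Diakonikolas et al., 2022b]. Those use polynomials of growing degree, and marginals that are not log-concave.

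---

**Remark 10:** The obstruction is computational. Superlevel sets of degree-$m$ polynomials have VC dimension $O(d^m)$, so maximising the empirical $M_t$ over them needs only polynomially many samples.

---

## 7 Concluding remarks

For polynomial scorers and log-concave backgrounds, a proper loss remains tractable however many density levels it ignores, provided it keeps an interval containing the base rate. Otherwise it is intractable under the CLWE assumption. For tail estimation the same threshold governs Gaussian kernels. Above it, calibrated anomaly detection needs no model of the bulk.

Our exponents are large, and our lower bounds concern inverse-polynomial accuracy. For the Gaussian kernel, we leave open the critical threshold $\alpha=1$ and general windows containing the base rate.

## A Proofs

### A.1 Helper results

We use four known inequalities, with $\mu$ as in §2.

- **Anti-concentration** [Carbery and Wright, 2001]. A non-zero polynomial $u$ of degree at most $m$ satisfies $\mu(|u|\le\delta)\le C_m(\delta/\|u\|_2)^{1/m}$.
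- **Poincaré** [Bobkov, 1999]. Every Lipschitz $\varphi$ satisfies $\mathrm{Var}_\mu\varphi\le C\int|\nabla\varphi|^2\,\mathrm d\mu$, with $C$ absolute.
- **Localisation** [Nazarov et al., 2003a, §1]. Let $E\subset\mathcal X$ be closed and $\lambda>1$. Let $E_\lambda$ consist of those $x\in E$ such that $|I\setminus E|\le|I|/\lambda$ for every segment $I$ with $x\in I\subset\mathcal X$. Then $\mu(E_\lambda)\le\mu(E)^\lambda$.
- **Remez** [Nazarov et al., 2003a, §2]. For a polynomial $Q$ of degree $n$ and a measurable subset $A$ of a real interval $I$, $\sup_I|Q|\le(4|I|/|A|)^n\sup_A|Q|$. This extends to complex coefficients by considering $\mathrm{Re}(e^{i\phi}Q)$.

For both kernels, $|u|\le\|u\|$ on $\mathcal X$. Each $u\in\mathcal H$ extends to an entire function on $\mathbb C^d$, with
$$|u(z)|\le\|u\|\,k(z,\bar z)^{1/2}\le\|u\|\,e^{C(1+|z|^2)} .\tag{6}$$
Cauchy's estimate along lines then gives $|\nabla u|\le C\|u\|$ on $\mathcal X$.

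Let $\chi\equiv1$ for $k_m$, and $\chi(x)=e^{-|x|^2/2\sigma^2}$ for $k_\sigma$. The power series of the kernels show that the constant $1$ has norm at most $C$. So does $\chi$ times a product of $j\le3$ unit linear forms, provided $j\le m$ in the polynomial case.

The next lemma is the standard analysis of inexact projected gradient descent.

**Lemma 11:** *Let $\mathcal F\doteq\{f:\|f\|\le B\}$, with projection $\Pi$. Suppose $\nabla R$ is $\Lambda$-Lipschitz and has norm at most $\Lambda$ on $\mathcal F$, where $\Lambda\ge1$. Pick $\zeta\in(0,1)$ and let $\theta\doteq\zeta/(5\Lambda B)$. From $f_0\in\mathcal F$, iterate $f^+=\Pi(f-\hat g/\Lambda)$, where $\|\hat g-\nabla R(f)\|\le\zeta/(20B)$. Return $f$ once $\|f^+-f\|<\theta$. This takes at most $1+8B/\theta^2$ steps, and the output satisfies $R(f)\le R(f_0)$ and $\langle\nabla R(f),f-u\rangle\le\zeta$ for all $u\in\mathcal F$.*

*Proof.* Let $D\doteq\|f^+-f\|$. The gradient error is at most $\Lambda\theta/4$. For $u\in\mathcal F$, the projection satisfies $\langle\hat g,f^+-u\rangle\le\Lambda\langle f^+-f,u-f^+\rangle$. Taking $u=f$ and using smoothness gives
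$$R(f^+)\le R(f)-\Lambda D^2/2+\Lambda\theta D/4 .$$
So each step with $D\ge\theta$ lowers $R$ by at least $\Lambda\theta^2/4$, while $R$ varies by at most $2B\Lambda$ on $\mathcal F$. When $D<\theta$,
$$\langle\nabla R(f),f-u\rangle\le\langle\hat g,f-f^+\rangle+\langle\hat g,f^+-u\rangle+\tfrac12B\Lambda\theta\le\big(2+2B+\tfrac12B\big)\Lambda\theta\le\zeta.\qquad\square$$

In both applications below, $\Lambda=4B/r$ is valid, and it also bounds each single-sample gradient. By Chebyshev's inequality in $\mathcal H$ and a union bound, fresh minibatches of size $\mathrm{poly}(B/(r\zeta))$ give the required accuracy at every step. The iterates are kernel expansions plus a constant, so the total time is $d\cdot\mathrm{poly}(B/(r\zeta))$.

**Lemma 12:** *Let $d\ge4$ and $b\doteq d^{-2}$, and let $s$ be uniform on $[1,1+1/d]$. If $|\xi|>b$, then $\Pr(\mathrm{dist}(\xi,s\mathbb Z)\le b)\le4/d$.*

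*Proof.* Assume $\xi>0$. The event requires $|\xi-js|\le b$ for some integer $j\ge1$. Hence $\xi\ge1-b$ and $j\in[(\xi-b)/2,\xi+b]$. The endpoints of this range have ratio at most $2/(1-2b)\le e$, so $\sum1/j\le2$ over it. Each $j$ contributes probability at most $2bd/j$. $\square$

### A.2 Results in the body

*Proof of Proposition 1.* Write $\ell_\pm=\ell(\pm1,\cdot)$. For $A>\alpha$, let $\mu\propto e^{-2x}\,\mathrm dx$ on $[0,A]$ and $h^*(x)=x$. Rescaling the axis places this in $\mathcal X$. Since $\int(x\wedge\alpha)\,\mathrm d\mu<1$, we obtain a valid $p$ by adding the missing mass to $x\wedge\alpha$ in any way on $(\alpha,A)$. In each such instance, $h^*$ is the only affine function with the correct tail.

Suppose $h^*$ always minimises the risk. As $\ell_\pm$ are locally Lipschitz and differentiable almost everywhere,
$$\int(p\,\ell_+'+\ell_-')\,x^j\,\mathrm d\mu=0,\qquad j=0,1 .$$
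Moving the free mass shows that $\ell_+'(x)$ and $x\ell_+'(x)$ are both constant almost everywhere on $(\alpha,A)$. So $\ell_+'=0$ there. The case $j=0$ becomes
$$\int_0^\alpha x\,\ell_+'\,e^{-2x}\,\mathrm dx+\int_0^A\ell_-'\,e^{-2x}\,\mathrm dx=0 .$$
This holds for all $A>\alpha$, so $\ell_-'=0$ on $(\alpha,\infty)$. By convexity, the constant $\alpha+1$ minimises both partial losses. It is therefore a second risk minimiser. $\square$

*Proof of Lemma 3.* Fix $x$ at which (2) holds and $\omega(f)>0$, so that $f$ is interior to $J$. Let $\bar f\doteq\mathrm{clip}_Jf^*$. Then $\bar f$ lies between $f$ and $f^*$, and by (2), $\psi(\bar f)$ lies between $\psi(f)$ and $p$. If $f=\bar f$, the integrand vanishes. Otherwise,
$$(\psi(f)-p)(f-f^*)\ge(\psi(f)-\psi(\bar f))(f-\bar f)\ge(f-\bar f)^2\inf_J\psi' .$$
If $f\in J_r$, then $|f-\bar f|\ge r\wedge|f-f^*|$. Markov's inequality completes the proof. $\square$

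*Proof of Lemma 4.* Let $L\doteq\log(1/\epsilon)$ be large, $\lambda\doteq L/\tau$, and $E\doteq\{x\in\mathcal X:|u(x)|\ge\epsilon^K\}$. By localisation, $\mu(E_\lambda)\le(1-\tau)^\lambda\le\epsilon$. It suffices to show that, for a large enough $K$, every $x$ with $|u(x)|\ge\epsilon$ lies in $E_\lambda$.

Suppose such an $x$ does not. Then some segment $I\ni x$ has $|I\setminus E|>|I|/\lambda$. Parametrise its line by arclength from $x$, so that $0\in I\subset[-2,2]$. Let $U$ be the entire function obtained by restricting $u$ to this line. Then $|U(0)|\ge e^{-L}$, and $|U(z)|\le e^{C(1+|z|^2)}$ by (6).

Let $z_1,\dots,z_n$ be the zeros of $U$ in $|z|\le4$, with multiplicity. Jensen's formula at radius $\sqrt L$ gives $n\log(\sqrt L/4)\le CL$. Thus
$$n\le CL/\log L .$$
Write $U=QG$, where $Q(z)=\prod_i(z-z_i)$. On $|z|=5$ we have $|Q|\ge1$. By the maximum principle, $|G|\le M$ on $|z|\le5$ for a constant $M$. Consequently $|Q(0)|\ge e^{-L}/M$. Also $|G(0)|\ge e^{-L}4^{-n}$.

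The function $\log(M/|G|)$ is non-negative and harmonic on $|z|<4$. By Harnack's inequality, on $I$ it is at most three times its value at $0$. So $|G|\ge e^{-CL}$ on $I$. The Remez inequality for $Q$ now yields
$$e^{-KL}\ge\sup_{I\setminus E}|U|\ge e^{-CL}\,(4L/\tau)^{-n}\,e^{-L}/M\ge e^{-C'L},$$
where $C'$ depends only on $\tau$ and the kernel. Any $K>C'$ gives a contradiction. $\square$

*Proof of Theorem 5(a).* Let $a\doteq\alpha-1$ and $\tau\doteq a^2/(4\alpha^2)$, and take $K$ from Lemma 4. Set $r\doteq c\epsilon/B$ for a small constant $c$, and let $\delta\doteq r^K$ and $\zeta\doteq r\delta^2$. Lemma 11 returns $f$ with $R(f)\le R(0)=0$ and $\Gamma(f)\le\zeta$.

The constant scorer $a$ has risk $R(a)=\int_0^a\omega(v)v\,\mathrm dv\ge(a-r)^2/2$. On the other hand,
$$R(a)-R(f)=\int\!\!\int_{f(x)}^a\omega(v)\,(1+v-p(x))\,\mathrm dv\,\mathrm d\mu(x).$$
The inner integral vanishes if $f(x)\ge a$, and is otherwise at most $\int_{f(x)}^a[1+v]_+\,\mathrm dv$. So it is always at most $\alpha^2/2$, and it is at most $\alpha r$ when $f(x)\notin J_r$. Therefore
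$$(a-r)^2\le\alpha^2\mu(f\in J_r)+2\alpha r ,$$
and $\mu(f\in J_r)\ge2\tau$ for small $c$.

By Lemma 3, $\mu(|f-f^*|<\delta)\ge2\tau-r\ge\tau$. Apply Lemma 4 to $u=(f-f^*)/(2B)$, with $r$ in place of $\epsilon$. Since $|u|\le1$, we obtain $\|f-f^*\|_1\le4Br$.

To bound the error under $P$, split $\mathcal X$ into three parts.

- On $\{p<\alpha\}$ we have $\mathrm dP\le\alpha\,\mathrm d\mu$, so the contribution is at most $4\alpha Br$.
- On $\{p\ge\alpha,\ h>\alpha-r\}$ the contribution is at most $r$.
- On $\{p\ge\alpha,\ h\le\alpha-r\}$ we have $\omega(f)=1$, $p-h\ge pr/\alpha$ and $f^*-f\ge\alpha-h$. As the integrand in (4) is non-negative, the contribution is at most $\alpha\Gamma(f)/r\le\alpha r$.

The sum is at most $\epsilon$ for small $c$. All constants can be chosen uniformly over compact ranges of $\alpha>1$. $\square$

*Proof of Corollary 6.* Let $h^*\doteq1+f^*$, which is non-negative almost everywhere, and $H(t)\doteq\int h^*[\![h^*\le t]\!]\,\mathrm d\mu$. Then $H$ is non-decreasing, with $|H(t)-H(t')|\le2B^2|t-t'|^\kappa$. It agrees with $F$ below $\alpha_q$, so $H(\alpha_q)=q$ and $F(p)\wedge q=H(p\wedge\alpha_q)$. We obtain error $O(\epsilon)$, which suffices after rescaling. We may assume $q>3\epsilon$, as otherwise $\hat\eta=0$ will do.

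Condition (5) persists when the threshold is lowered. Run Theorem 5(a) at $\alpha_0$ with accuracy $\epsilon'$, obtaining $h_1$. By Markov's inequality, replacing $h^*$ by $h_1$ changes $H$ by at most $\epsilon'+2B(\sqrt{\epsilon'}+B\epsilon'^{\kappa/2})$. Take $\epsilon'=(\epsilon/B)^C$, and let $\hat H(t)$ be the average of $h_1[\![h_1\le t]\!]$ over a fresh background sample of polynomial size. Uniform convergence over thresholds gives $\sup_t|\hat H-H|\le\epsilon$.

Pick $t$ with $|\hat H(t)-(q-3\epsilon)|\le\epsilon$; one exists because $H$ is continuous. Then $q-5\epsilon\le H(t)<q$. So $\hat\alpha\doteq t\vee\alpha_0$ satisfies $\hat\alpha\le\alpha_q$ and $H(\hat\alpha)\ge q-5\epsilon$. Run Theorem 5(a) at $\hat\alpha$ with accuracy $\epsilon'$, obtaining $h_2$, and output $\hat\eta\doteq\hat H(h_2\wedge\hat\alpha)$. Pointwise,
$$|\hat\eta-H(p\wedge\alpha_q)|\le6\epsilon+2B^2|h_2\wedge\hat\alpha-p\wedge\hat\alpha|^\kappa .$$
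By Jensen's inequality, the right side integrates to $O(\epsilon)$ under both $P$ and $\mu$.

The claim about alarms follows from Markov's inequality, since $P(F(p)<q')=q'$ for $0\le q'\le q$. $\square$

*Proof of Theorem 7(a).* Replace $\epsilon$ by $\epsilon/(6B)$, and $B$ by its reciprocal. It then suffices to reach regret $6\epsilon$ when $B=1/\epsilon$ and $\epsilon$ is small. Choose a sign so that $J\doteq\pm[0,\epsilon]$ satisfies $\psi(J)\subset W$, and let $r\doteq\epsilon^{12}$.

Call a scorer *good* if, for each $t\in W$, one of its superlevel sets has regret at most $\epsilon$ at level $t$. We count $\emptyset$ and $\mathcal X$ as superlevel sets. If $\|p-1\|_1\le\epsilon$, these two sets make every scorer good. So in Steps 1–4 we assume $\|p-1\|_1>\epsilon$.

*Step 1: improving on the base rate.* The positive and negative parts of $p-1$ have equal integrals. Hence $A\doteq\{\pm(p-1)>\epsilon/4\}$ has $\int_A|p-1|\,\mathrm d\mu\ge\epsilon/4$. On $A$, (2) gives $\pm f^*\ge c\epsilon$. Since $1\in W$, we also have $(p-1)f^*\ge0$ almost everywhere. So for every constant $v$,
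$$\int(p-1)(f^*-v)\,\mathrm d\mu\ge c\epsilon^2/4\ge\epsilon^3 .$$
Let $g\doteq\int(p-1)k(x,\cdot)\,\mathrm d\mu$. Cauchy–Schwarz, in $\mathcal H$ and in $L_2(\mu)$, gives
$$\|g\|\ge\epsilon^4\qquad\text{and}\qquad\inf_v\|f^*-v\|_2\ge\epsilon^4 .\tag{7}$$

Estimate $g$ to within $\epsilon^4/4$ and normalise. This gives a unit vector $\hat u\in\mathcal H$ with $\langle g,\hat u\rangle\ge\epsilon^4/2$. Start the descent at $f_0\doteq\epsilon^5(\hat u\pm2)$, all of whose values lie in $J_r$. With $\Omega(v)\doteq\int_0^v\omega$, (3) reads
$$R(f)=\int\!\!\int_0^{f}\omega(v)(\psi(v)-1)\,\mathrm dv\,\mathrm d\mu-\int(p-1)\,\Omega(f)\,\mathrm d\mu .\tag{8}$$
As $\Omega(v)-v$ is constant on $J_r$, we get $R(f_0)\le C\epsilon^{10}-\epsilon^9/2\le-\epsilon^{10}$.

*Step 2: mass inside the window.* Let $\delta\doteq\epsilon^{37m+9}$ and $\zeta\doteq\epsilon^{26}\delta^2$, and let $f$ be the output of Lemma 11. The first term of (8) is non-negative, so $\int(p-1)\Omega(f)\,\mathrm d\mu\ge\epsilon^{10}$. Since $\|p-1\|_2\le1/\epsilon$, the standard deviation of $\Omega(f)$ under $\mu$ is at least $\epsilon^{11}$.

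Let $\varphi\doteq\mathrm{clip}_{J_r}f$. Then $\varphi-\Omega(f)$ is within $r$ of a constant, so $\mathrm{Var}_\mu\varphi\ge\epsilon^{22}/4$. Also $|\nabla\varphi|\le C\epsilon^{-1}[\![f\in J_r]\!]$ almost everywhere. The Poincaré inequality gives
$$\mu(f\in J_r)\ge c\epsilon^{24}\ge2\epsilon^{25}.$$

*Step 3: extrapolation.* By Lemma 3, $\mu(|f-f^*|<\delta)\ge\epsilon^{25}$. Anti-concentration then gives
$$\|f-f^*\|_2\le C\epsilon^{-25m}\delta\le\gamma^2,\qquad\text{where }\gamma\doteq\epsilon^{6m+4}.$$
For any $v$, anti-concentration with (7), followed by Chebyshev's inequality, gives
$$\mu(\{f>v\}\triangle\{f^*>v\})\le\mu(|f^*-v|\le\gamma)+\mu(|f-f^*|\ge\gamma)\le C\epsilon^6+\gamma^2\le\epsilon^5 .$$
For each $t\in W$, some superlevel set of $f^*$ has zero regret. By Cauchy–Schwarz, the corresponding set of $f$ has regret at most $(\epsilon^{-1}+\max W)\epsilon^{5/2}\le\epsilon$. So $f$ is good.

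*Step 4: the unknown link.* The descent uses $\psi$ only in the gradient (3), and only on $J$. Let $K\doteq74m+48$. Consider all polynomials of degree at most $K$ whose coefficients are multiples of $\epsilon^K$ in $[-1/\epsilon,1/\epsilon]$. There are $\epsilon^{-O(m^2)}$ of them. By Taylor's theorem, one is within $C\epsilon^K$ of $\psi$ on $J$. Using it biases the gradient by at most $C\epsilon^K$, which is less than half the tolerance $\zeta/(20B)$.

Run the descent with each of these polynomials, stopping at the step bound of Lemma 11. The resulting list $f_1,\dots,f_N$ contains a good scorer.

*Step 5: selection and calibration.* Draw fresh samples, with empirical measures $\hat P$ and $\hat\mu$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and a union bound, polynomially many ensure $|\hat M_t(S)-M_t(S)|\le\epsilon$ for all $t\in W$ and all superlevel sets $S$ of all $f_i$.

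For each $i$, form the upper concave hull of the points $(\hat\mu(S),\hat P(S))$ over superlevel sets $S$ of $f_i$. Let $h_i$ be the non-decreasing step function of $f_i$ given by the slopes of this hull, capped at $1+\max W$. For every $t\in W$, the set $\{h_i>t\}$ maximises $\hat M_t$ among superlevel sets of $f_i$. Call this maximum $V_i(t)$; it is piecewise linear in $t$.

Output the $h_i$ that minimises $\sup_{t\in W}(\max_jV_j(t)-V_i(t))$. Write $M_t^*\doteq\max_SM_t(S)$. Every $V_j(t)$ is at most $M_t^*+\epsilon$, and a good scorer has $V_j(t)\ge M_t^*-2\epsilon$. So the minimum is at most $3\epsilon$, and the selected index has $V_i(t)\ge M_t^*-5\epsilon$. Its regret is at most $6\epsilon$ throughout $W$. $\square$

*Proof of Proposition 9.* Let $d$ be large. Let $\mu$ be $\mathcal N(0,I_d/2\pi d)$ conditioned on $\mathcal X$; the conditioning removes mass $e^{-\Omega(d)}$. Put
$$b\doteq d^{-2},\qquad\xi(x)\doteq2d\langle\nu,x\rangle,\qquad T\doteq\{|\xi|\le b\}.$$
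Both $T$ and $\{|\xi|\le b/2\}$ have $\mu$-measure $\Theta(d^{-5/2})$. For $s$ as in Lemma 12, let $\rho(x,s)\in[-s/2,s/2)$ be the residue of $\xi(x)$ modulo $s$.

*Step 1: the sampler.* Fix a known function $a(x,\rho)$ with values in $[0,C]$. Take a CLWE sample $(y,z)$, for now without noise, and represent $z$ in $[-1/2,1/2)$.

1. Draw $s$, and keep the sample with probability $s^de^{-\pi(s^2-1)|y|^2-1}\le1$.
2. Set $x\doteq sy/\sqrt d$, and discard it if $x\notin\mathcal X$.
3. Output $x$ with probability $a(x,sz)/C$.

After the first stage, $(s,y)$ has density proportional to $s^de^{-\pi s^2|y|^2}$. So after the second, $x\sim\mu$ is independent of the uniform variable $s$, and $sz=\rho(x,s)$. The output therefore has $\mu$-density proportional to
$$p_\nu(x)\doteq\mathbb E_s\,a(x,\rho(x,s)).$$
Under the null, its density $p_0$ is proportional to $\mathbb E_{s,z}\,a(x,sz)$, with $z$ uniform.

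*Step 2: case (i).* Let $G$ be the component of $\mathbb R\setminus W$ containing $1$. Define
$$\Phi(x,\rho)\doteq\psi^{-1}(t_0)+\mathrm{sign}(1-t_0)\,d^{-3}\chi(x)(\rho^2-b^2),\qquad f^*(x)\doteq\Phi(x,\xi(x)).$$
Then $\|f^*\|=O(1)$. Let $a(x,\rho)=\psi(\Phi(x,\rho))$ if $|\rho|\le b$. Otherwise let $a(x,\rho)=a_0$, where the constant $a_0$ is chosen so that $\int p_\nu\,\mathrm d\mu=1$. By rotational symmetry, $a_0$ does not depend on $\nu$. By Lemma 12, $\Pr(|\rho|\le b)\le\mu(T)+4/d$, so $a_0=1+O(1/d)$.

On $T$ we have $\rho=\xi$ for every $s$, so $p_\nu=\psi(f^*)$ exactly. Off $T$, Lemma 12 gives $p_\nu=1+O(1/d)\in G$. There we also have $\psi(f^*)\in G$, because $0<\xi^2-b^2\le4d^2$. Hence the instance is $(W,O(1))$-realisable.

Under the null, $p_0=1+O(1/d)$. So one set $S_0\in\{\emptyset,\mathcal X\}$ is optimal at every $t\in V$. Under $p_\nu$, the density on $\{|\xi|\le b/2\}$ lies at least $cd^{-7}$ beyond $t_0$, on the side away from $1$. Thus $S_0$ has regret at least $cd^{-19/2}$ at every $t\in V$.

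*Step 3: case (ii).* Pick $\kappa\in(0,1/2)$ with $W\cap(1-2\kappa,1+2\kappa)=\{1\}$. Define
$$a(x,\rho)\doteq1+\kappa\,\mathrm{sign}(x_1)\,\mathrm{sign}(|\rho|-b),\qquad f^*(x)\doteq d^{-3}x_1(\xi(x)^2-b^2).$$
Again $\|f^*\|=O(1)$. The function $p_\nu-1$ is odd, so $p_\nu$ is a density. Both $p_\nu$ and $\psi(f^*)$ take values in $(1-2\kappa,1+2\kappa)$. Almost everywhere they lie on the same side of $1$: this is immediate on $T$, and follows from Lemma 12 off $T$. So the instance is realisable.

The set $S_0\doteq\{x_1>0\}$ is optimal at level $1$ under the null. Under $p_\nu$, its regret is $\kappa\mu(T)\ge cd^{-19/2}$.

*Step 4: the distinguisher.* Feed the sampler's output to the learner, along with independent draws from $\mu$. Enforce the polynomial time bounds on the learner and on its hypothesis $h$. By the DKW inequality, polynomially many further samples estimate
$$\sup_{t\in V}\big(M_t(\{h>t\})-M_t(S_0)\big)$$
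to within $d^{-10}$. Under the null this quantity is at most $0$, whatever $h$ is. Under $p_\nu$, a successful learner makes it at least $cd^{-19/2}-d^{-10}\ge3d^{-10}$. This distinguishes the two cases with constant advantage.

*Step 5: restoring the noise.* The sampler accepts with probability bounded below. So the distinguisher needs at most $N=\mathrm{poly}(d)$ CLWE samples, where $N$ does not depend on $\beta$. Couple the noisy and noiseless runs. On the circle, $z\mapsto a(x,sz)$ is bounded and $C$-Lipschitz apart from two jumps. The noiseless $z$ has bounded density and is independent of the drawn $s$. Hence the two runs treat a given sample differently with probability $O(\beta)$.

The constant $a_0$ can be computed to within $\beta$, with high probability, by polynomially many simulations with a known direction. This adds another $O(\beta)$ per sample, and leaves $S_0$ optimal under the null. With $\beta=1/(dN)$, the runs coincide with probability $1-o(1)$. The distinguisher therefore violates the CLWE assumption. $\square$

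*Proof of Theorems 5(b) and 7(b).* A window not covered by Theorem 7(a) either omits $1$ or has $1$ as an isolated point. In the former case a suitable $t_0$ exists, because $W$ contains a positive level. In both cases $V$ meets $W$, so Proposition 9 gives Theorem 7(b).

For Theorem 5(b), use case (i) with $W=[0,\alpha]$, $\psi(v)=1+v$ and $t_0=\alpha$. By Step 2 above, these instances satisfy (5), and $p\le2$. Let $t\doteq\alpha-d^{-8}\in V$. Everywhere, $|p-t|\le2d^8|p\wedge\alpha-t|$. On $\{h>t\}\triangle\{p>t\}$, the level $t$ lies between $h\wedge\alpha$ and $p\wedge\alpha$. Therefore
$$\mathrm{reg}_t(h)\le2d^8\,\|h\wedge\alpha-p\wedge\alpha\|_1 ,$$
and a learner with accuracy $\epsilon=d^{-19}$ would contradict Proposition 9. $\square$
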